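\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iF}{\mathcal{F}}

\begin{document}

\title[A short proof of the Balka--T\'om\'acs theorem]{A short proof of the Baum--Katz type theorem of Balka and T\'om\'acs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $0<r<2$ and $p\geq r$, and let $f$ be a positive non-decreasing function with $\sum_n 1/f(2^n)<\infty$. Balka and T\'om\'acs proved that the bound $\sup_n \E(|X_n|^pf(|X_n|))<\infty$ forces the Baum--Katz series of $\{X_n\}_{n\geq 1}$ to converge for arbitrary sequences ($p\leq 1$, $r<1$), martingale differences ($1<p\leq 2$ or $r=p=1$), and centered, negatively associated sequences ($p\geq 2$). We give a short, self-contained proof of this theorem. It needs no regularization of $f$, and its most advanced tool is Doob's inequality. The same argument gives their results with a larger moment exponent for arbitrary sequences ($r<1<p$) and martingale differences ($p>2$).
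\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related results}
Given random variables $\{X_n\}_{n\geq 1}$ on a common probability space, write $S_n=X_1+\dots+X_n$ and $M_n=\max_{1\leq k\leq n}|S_k|$. For $0<r<2$ and $p\geq r$ we are interested in the property
\begin{equation} \label{eq:M}
\sum_{n=1}^{\infty} n^{p/r-2}\,\P(M_n>\eps n^{1/r})<\infty \quad \textrm{for all } \eps>0. \tag{M}
\end{equation}
For an i.i.d.\ sequence, centered if $p\geq 1$, it is equivalent to $\E|X_1|^p<\infty$. This is the outcome of work of Hsu and Robbins \cite{HR}, Erd\H{o}s \cite{E}, Baum and Katz \cite{BK}, and Chow; see \cite[Theorem~1.2]{BT}. Balka and T\'om\'acs found the uniform moment condition that takes its place when the distributions may vary. Their main result \cite[Theorem~1.15]{BT} reads as follows.

\begin{theorem}[Balka--T\'om\'acs] \label{t:BT}
Let $0<r<2$ and $p\geq r$, and let $f\colon [0,\infty)\to(0,\infty)$ be non-decreasing with $\sum_{n=1}^{\infty}1/f(2^n)<\infty$. Suppose that one of the following holds:
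\begin{enumerate}[(i)]
\item $p\leq 1$ and $r<1$, with no assumption on the dependence;
\item $1<p\leq 2$ or $r=p=1$, and $\{X_n\}_{n\geq 1}$ is a martingale difference sequence;
\item $p\geq 2$, and $\{X_n\}_{n\geq 1}$ is centered and negatively associated.
\end{enumerate}
Then $\sup_{n\geq 1}\E(|X_n|^pf(|X_n|))<\infty$ implies \eqref{eq:M}.
\end{theorem}

In a separate theorem, which we do not reprove, they show that the condition on $f$ cannot be relaxed even for independent, centered variables \cite[Theorem~6.5]{BT}.

The original proof of Theorem~\ref{t:BT} starts with four lemmas and two corollaries that replace $f$ by functions with suitable smoothness, convexity or concavity. Five separate arguments follow. One rests on the Burkholder--Davis--Gundy inequality for convex functions \cite{BDG}, and another on Shao's maximal inequality for negatively associated variables \cite{Sh}.

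A later approach to uniform moment conditions is due to Rosalsky and Th\`anh \cite{RT}, Dzung and Th\`anh \cite{DT}, and Th\`anh \cite{T}, who work with iterated logarithms in place of $f$. One shows that the $|X_n|$ are stochastically dominated by a variable in $L^p$, and then applies a Baum--Katz theorem for dominated sequences, such as those of \cite{K,MYS}. This moves the work into the latter theorems. It also misses the martingale cases $r=p=1$ and $p=2$, where such domination does not imply \eqref{eq:M}; see Elton \cite{El}, Miao, Yang, and Stoica \cite{MYS}, and Giraudo \cite[Proposition~2.6]{G}.

\subsection{The results of the paper}
We deduce Theorem~\ref{t:BT} from an estimate in which $f$ does not appear.

\begin{theorem} \label{t:main}
Let $0<r<2$ and $p\geq r$. Consider the following three cases:
\begin{enumerate}[(a)]
\item $r<1$ and $\{X_n\}_{n\geq 1}$ is arbitrary; put $s=1$ and $q=\max\{p,\frac{p-r}{1-r}\}$;
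\item $p\geq 1$ and $\{X_n\}_{n\geq 1}$ is a martingale difference sequence; put $s=2$ and $q=\max\{p,\frac{2(p-r)}{2-r}\}$;
\item $p\geq 2$ and $\{X_n\}_{n\geq 1}$ is centered and negatively associated; put $s=2$ and $q=p$.
\end{enumerate}
In each case define
\[\delta=\frac12\left(\frac1r-\frac1s\right)>0 \quad \textrm{and} \quad \tau(t)=\sup_{i\geq 1}\E\bigl(|X_i|^qI(|X_i|>t)\bigr).\]
If $\sup_{n\geq 1}\E|X_n|^q<\infty$, then for every $\eps>0$ there is a constant $C$ such that
\begin{equation} \label{eq:key}
\P(M_n>\eps n^{1/r})\leq C\bigl(n^{1-p/r}\tau(n^{\delta})+n^{-p/r}\bigr) \quad \textrm{for all } n\geq 1.
\end{equation}
Consequently, \eqref{eq:M} holds whenever $\sup_{n\geq 1}\E(|X_n|^qf(|X_n|))<\infty$ for a function $f$ as in Theorem~\ref{t:BT}.
\end{theorem}

In cases (a) and (b) we have $q=p$ if $p\leq s$, so Theorem~\ref{t:main} contains all of Theorem~\ref{t:BT}. The range $p>s$ requires no extra work, and it recovers the critical exponents of \cite[Theorems~4.1 and~5.2]{BT}.

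The main point is to cut the variables in (a) and (b) at the low level $n^{\delta}$ instead of $n^{1/r}$. The bounded parts are then negligible by a crude estimate. The remaining parts gain only the factor $1/f(n^\delta)$, but this suffices, because the condition on $f$ is unaffected by the substitution $t\mapsto t^\delta$. In (c) the error term can be made smaller than any prescribed power of $n$, so a union bound replaces the maximal inequality.

The ingredients are classical, and we claim only their combination. Truncation at a smaller power of $n$ goes back to Erd\H{o}s \cite{E}, and using one inequality with two exponents is the device behind Marcinkiewicz interpolation. Martingale differences are split in the same way by Lesigne and Voln\'y \cite{LV}, and, at the level $n^{1/r}$, in \cite[Theorem~5.1]{BT}, which follows Dedecker and Merlev\`ede \cite{DM}. The invariance of the condition on $f$ is recorded in \cite[Fact~2.1]{BT}. Case (c) uses the exponential method of Fuk and Nagaev \cite{FN}.

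Section~\ref{s:pre} fixes the notation and derives \eqref{eq:M} from \eqref{eq:key}. Section~\ref{s:lem} contains the only lemma. We prove \eqref{eq:key} for (a) and (b) in Section~\ref{s:ab}, and for (c) in Section~\ref{s:c}.

\section{Preliminaries} \label{s:pre}

We write $I(A)$ for the indicator of $A$, and we set $S_0=0$. The symbol $\lesssim$ stands for an inequality up to a constant factor that does not depend on $n$.

Integrable variables $X_n$ adapted to a filtration $\{\iF_n\}_{n\geq 0}$ form a \emph{martingale difference sequence} if $\E(X_n\mid\iF_{n-1})=0$ for all $n\geq 1$. For such a sequence Doob's inequality \cite[Theorem~5.4.2]{D} states that
\begin{equation} \label{eq:Doob}
\P(M_n>x)\leq x^{-q}\,\E|S_n|^q \quad \textrm{for all } x>0 \textrm{ and } q\geq 1.
\end{equation}

A sequence $\{X_n\}_{n\geq 1}$ is \emph{negatively associated} if
\[\Cov\bigl(g(X_i: i\in A),\,h(X_j: j\in B)\bigr)\leq 0\]
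whenever $A,B$ are disjoint finite sets, $g,h$ are coordinatewise non-decreasing, and the covariance exists. Passing to the functions $-g(-\,\cdot\,)$ and $-h(-\,\cdot\,)$ shows that $\{-X_n\}_{n\geq 1}$ is then negatively associated as well. If $g\colon\R\to[0,\infty)$ is bounded and non-decreasing, then the definition gives $\Cov(\prod_{i<k}g(X_i),g(X_k))\leq 0$. By induction we obtain the inequality of Joag-Dev and Proschan \cite{JP},
\begin{equation} \label{eq:prod}
\E\prod_{i=1}^k g(X_i)\leq \prod_{i=1}^k \E g(X_i).
\end{equation}

The function $f$ enters only through the next observation.

\begin{fact} \label{f:sum}
The last assertion of Theorem~\ref{t:main} follows from \eqref{eq:key}.
\end{fact}

\begin{proof}
Let $K=\sup_{n\geq 1}\E(|X_n|^qf(|X_n|))$. As $f$ is non-decreasing, $\tau(t)\leq K/f(t)$. In particular $\E|X_n|^q\leq 1+K/f(1)$, so \eqref{eq:key} applies. It bounds the $n$th term of \eqref{eq:M} by $C(\tau(n^\delta)/n+n^{-2})$. Since $\tau$ is non-increasing,
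\[\sum_{n=2}^{\infty}\frac{\tau(n^\delta)}{n}\leq\int_1^\infty\frac{\tau(y^\delta)}{y}\,\mathrm{d}y=\frac1\delta\int_1^\infty\frac{\tau(t)}{t}\,\mathrm{d}t\leq\frac{K}{\delta}\sum_{k=0}^{\infty}\frac{1}{f(2^k)}<\infty. \qedhere\]
\end{proof}

\section{A technical lemma} \label{s:lem}

The martingale moment bound behind the next lemma is due to von Bahr and Esseen \cite{vBE} for $q\leq 2$ and to Dharmadhikari, Fabian, and Jogdeo \cite{DFJ} for $q\geq 2$. We include a proof by the usual Taylor expansion argument.

\begin{lemma} \label{l:mom}
Suppose that $\E|X_i|^q\leq m<\infty$ for $1\leq i\leq n$. Assume either that $s=1$ and $q>0$, or that $s=2$, $q\geq 1$, and the $X_i$ are martingale differences. Then
\[\P(M_n>x)\leq C_q\, m\, x^{-q}\, n^{\max\{1,q/s\}} \quad \textrm{for all } x>0,\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
By scaling we may take $m=1$. If $s=1$, apply Markov's inequality to
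\[M_n^q\leq\Bigl(\sum_{i=1}^n|X_i|\Bigr)^q\leq n^{\max\{1,q\}-1}\sum_{i=1}^n|X_i|^q.\]

Let $s=2$ and $u=\min\{q,2\}$. The function $|1+y|^q-1-qy$ is $O(y^2)$ for $|y|\leq 1/2$ and $O(|y|^q)$ for $|y|\geq 1/2$. Hence it is at most $c(|y|^u+|y|^q)$ on $\R$, for some $c=c(q)\geq 1$. Taking $y=X_k/S_{k-1}$ and multiplying by $|S_{k-1}|^q$ gives
\[|S_k|^q-|S_{k-1}|^q\leq q\sgn(S_{k-1})|S_{k-1}|^{q-1}X_k+c\bigl(|S_{k-1}|^{q-u}|X_k|^u+|X_k|^q\bigr).\]
This also holds where $S_{k-1}=0$, with $\sgn 0=0$ and $0^0=1$. The first term on the right is integrable by H\"older's inequality, and its mean is zero by the martingale property. Let $A=\max_{k\leq n}\E|S_k|^q<\infty$. Taking expectations, using H\"older's inequality again, and summing over $k$, we get
\[A\leq cn\,(A^{1-u/q}+1).\]
Thus $A\leq 1$ or $A^{u/q}\leq 2cn$, and in both cases $A\leq(2cn)^{q/u}$. Since $q/u=\max\{1,q/2\}$, the lemma follows from \eqref{eq:Doob}.
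\end{proof}

\section{Arbitrary random variables and martingale difference sequences} \label{s:ab}

In this section and the next we fix $\eps>0$ and a number $Q\geq 2$ with $Q\delta\geq p/r+1$, and we write $x=\eps n^{1/r}$.

\begin{proof}[Proof of \eqref{eq:key} in cases (a) and (b)]
We have $q=p$ if $p\leq s$, and $q=s(p-r)/(s-r)\geq s$ if $p\geq s$. In either case
\begin{equation} \label{eq:q}
\max\{1,q/s\}-q/r=1-p/r.
\end{equation}
Let $t=n^\delta$ and decompose $X_i=Y_i+Z_i$, where
\[Y_i=X_iI(|X_i|\leq t) \quad \textrm{and} \quad Z_i=X_iI(|X_i|>t).\]
In case (b), subtract from each of $Y_i$ and $Z_i$ its conditional expectation given $\iF_{i-1}$. The two subtracted terms add up to zero, so $X_i=Y_i+Z_i$ remains true, and both parts become martingale differences. In both cases we have
\[|Y_i|\leq 2t \quad \textrm{and} \quad \E|Z_i|^q\leq 2^q\tau(t),\]
where for (b) we used that conditional expectation is a contraction on $L^q$ for $q\geq 1$.

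If $M_n>x$, then one of the first $n$ partial sums of $\{Y_i\}$ or of $\{Z_i\}$ exceeds $x/2$ in absolute value. Apply Lemma~\ref{l:mom} to $\{Z_i\}$ with exponent $q$, and to $\{Y_i\}$ with exponent $Q\geq s$. By \eqref{eq:q} and $1/r-1/s=2\delta$ we obtain
\begin{align*}
\P(M_n>x)&\lesssim \tau(t)\,n^{\max\{1,q/s\}-q/r}+t^Q\,n^{Q/s-Q/r}\\
&=n^{1-p/r}\tau(n^\delta)+n^{-Q\delta}.
\end{align*}
As $Q\delta\geq p/r$, this proves \eqref{eq:key}.
\end{proof}

\section{Negatively associated random variables} \label{s:c}

\begin{proof}[Proof of \eqref{eq:key} in case (c)]
Since $p\geq 2$, we have $\sigma^2=\sup_{i\geq 1}\E X_i^2<\infty$. Put
\[a=x/Q \quad \textrm{and} \quad \lambda=\delta(\log n)/a, \quad \textrm{so that} \quad e^{\lambda a}=n^\delta \quad \textrm{and} \quad e^{\lambda x}=n^{Q\delta}.\]
Finitely many values of $n$ can be absorbed into $C$. As $\delta<1/r$, we may therefore assume that $n\geq 2$ and $a\geq n^\delta$.

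Let $Y_i=\min\{X_i,a\}$ and $T_k=Y_1+\dots+Y_k$. Then $\E Y_i\leq 0$ and $\E Y_i^2\leq\sigma^2$. Taylor's formula gives $e^y\leq 1+y+y^2e^{\lambda a}$ for all $y\leq\lambda a$, so
\[\E e^{\lambda Y_i}\leq 1+\sigma^2\lambda^2n^\delta\leq\exp(\sigma^2\lambda^2n^\delta).\]
Since $2/r=1+4\delta$, the quantity $\lambda^2n^{1+\delta}=(Q\delta/\eps)^2n^{-3\delta}(\log n)^2$ is bounded. Markov's inequality and \eqref{eq:prod} with $g(y)=e^{\lambda\min\{y,a\}}$ thus yield, uniformly in $k\leq n$,
\[\P(T_k>x)\leq e^{-\lambda x}\exp(\sigma^2\lambda^2n^{1+\delta})\lesssim n^{-Q\delta}\leq n^{-p/r-1}.\]
If none of $X_1,\dots,X_n$ exceeds $a$, then $S_k=T_k$ for all $k\leq n$. Moreover, $\P(X_i>a)\leq a^{-p}\tau(a)\leq a^{-p}\tau(n^\delta)$. Hence
\[\P\Bigl(\max_{1\leq k\leq n}S_k>x\Bigr)\leq\sum_{i=1}^n\P(X_i>a)+\sum_{k=1}^n\P(T_k>x)\lesssim n^{1-p/r}\tau(n^\delta)+n^{-p/r}.\]
Adding the same bound for $\{-X_i\}_{i\geq 1}$ gives \eqref{eq:key}.
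\end{proof}

Together with Fact~\ref{f:sum}, this establishes Theorem~\ref{t:main}, and hence Theorem~\ref{t:BT}.

\end{document}
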